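\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\QNC}{\mathsf{QNC}^0}
\newcommand{\GC}{\mathsf{GC}^0}
\newcommand{\DLM}{\textsf{DLM}}
\newcommand{\G}{\mathsf G}
\newcommand{\supp}{\operatorname{supp}}

\title{A Bell test for language models:\\ constant-depth quantum circuits versus multi-layer transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Dutt, Krovi and Sengupta recently separated shallow quantum circuits from transformers and from diffusion language models ($\DLM$s). Their two tasks are also solved by equally shallow \emph{classical} circuits. We prove an unconditional separation that comes from entanglement. We give a single relation, posed as a dialogue of $n$ questions, with the following properties.
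\begin{enumerate}
\item \textbf{Quantum upper bound.} A constant-depth circuit on a two-dimensional grid solves it with certainty, with no classical post-processing.
\item \textbf{Transformer lower bound.} An $L$-layer decoder-only transformer needs width $n^{\Omega(1/L^2)}$ to succeed on random questions with probability above $\exp(-n^{0.99})$. It may attend to the whole history and use arbitrary feed-forward maps, unlimited shared randomness, any constant number of chain-of-thought tokens per question, and $n^{0.99}$ further such tokens anywhere.
\item \textbf{Other architectures.} The same relation is hard for attention--recurrence hybrids, for block diffusion with unlimited revision, for constant-round $\DLM$s with $\GC$ denoisers and polynomial workspace, and for shallow classical circuits.
\end{enumerate}
This gives the relational separation between $\QNC$ and decoder-only transformers that Arunachalam et al.\ left open.
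\end{abstract}

\section{Introduction}

Most unconditional quantum advantages outside the oracle setting exploit one of two classical weaknesses. The first is \emph{locality}. Each output of a shallow classical circuit sees few inputs, and Bravyi, Gosset and K\"onig~\cite{BGK} used this to separate constant-depth quantum circuits ($\QNC$) from $\mathsf{NC}^0$. Later work reached $\mathsf{AC}^0$~\cite{WKST}, $\GC$~\cite{GK} and, for interactive tasks, $\mathsf{AC}^0[p]$~\cite{GS}. The second weakness is \emph{memory}. A recurrent network must compress its past, and a quantum model can sometimes avoid this cost~\cite{GAWCL,AHHG,AG,ZD}.

A transformer has neither weakness. It keeps its entire history in a key--value cache, and one attention head can count over all of it. Arunachalam, Dutt, Krovi and Sengupta~\cite{ADKS} began the comparison of shallow quantum circuits with such models. They gave a function in $\wedge\circ\QNC[\log\log n]$ that is hard for small transformers, and a $\QNC$ distribution that is hard for certain $\DLM$s.

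Neither of their tasks needs quantum mechanics. The circuit for the function applies $X$, CNOT and Toffoli gates to basis states, so it is a classical reversible circuit. The distribution is a product of uniform even-parity blocks, and the $\mathsf{NC}^0$ map $r\mapsto(r_1\oplus r_2,\,r_2\oplus r_3,\dots,r_B\oplus r_1)$ samples such a block~\cite{Babai}. This leaves the following question.
\begin{quote}\centering
\emph{Does entanglement let a constant-depth circuit do something that neither\\ a shallow classical circuit nor a small multi-layer language model can do?}
\end{quote}

\subsection{Main result}

We show that it does. A \emph{dialogue relation} has $n$ question tokens and $n$ answer tokens, each of at most $\log n$ bits, grouped into consecutive \emph{turns}. A player sees the questions of a turn and must commit to their answers before seeing the next turn. The relation says which transcripts are accepted. All players, quantum or classical, obey this rule.

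\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that for every $\varepsilon\in(0,1)$ there is an explicit family of dialogue relations $\mathcal R_n$ with the following properties.
\begin{enumerate}
\item A geometrically local circuit on a two-dimensional grid solves $\mathcal R_n$ with certainty on every input. Its depth is an absolute constant, and its gates come from a fixed finite set.
\item For large $n$ and uniformly random questions, each of the following players succeeds with probability at most $\exp(-n^{1-\varepsilon})$, even with unlimited shared randomness. In (a) and (b) the model has $L$ layers and width $w$, where
\[
\log n\le w\le n^{c_0\varepsilon/(L^2(\kappa+1)^2)} .
\]
\begin{enumerate}[(a)]
\item A decoder-only transformer, or a hybrid with recurrent layers, that uses in each turn at most $\kappa$ chain-of-thought (CoT) tokens per question token, and in addition a reserve of $n^{1-\varepsilon}$ CoT tokens wherever it chooses.
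\item A block diffusion model with a transformer denoiser, $\kappa$ denoising rounds per turn, at most $w$ positions per question token, and unlimited revision and remasking within a turn.
\item A $\DLM$ with polynomial-size constant-depth $\GC[\log n]$ schedulers and denoisers, $O(1)$ rounds per turn, polynomial workspace, and unlimited revision and remasking.
\item A classical circuit of fan-in two and depth at most $c_0\varepsilon\log n$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The relation does not depend on $L$ or $\kappa$, and both may grow with $n$. For example, polylogarithmic width requires $L(\kappa+1)=\Omega(\sqrt{\log n/\log\log n})$. Part (d) shows that the quantum circuit cannot be replaced by a shallow classical one. The table compares part (a) with the transformer separation of~\cite{ADKS}.

\begin{center}
\begin{tabular}{l|l|l}
 & \cite{ADKS} & Theorem~\ref{thm:main}\\\hline
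Quantum circuit & depth $O(\log\log n)$, then an AND & depth $O(1)$, on a grid\\
Classical circuit of that form & succeeds & fails\\
Transformer width needed & $n^{2^{-O(L)}}$ & $n^{\Omega(1/L^2)}$\\
Type of hardness & deterministic, worst case & randomized, average case\\
CoT allowed & none & $O(1)$ per question, plus $n^{1-\varepsilon}$
\end{tabular}
\end{center}

Part (a) also covers a decoder that maps the $n$ questions to the $n$ answers in one forward pass. It therefore gives a relational separation with equal input and output lengths, which the first open problem of~\cite{ADKS} describes as seemingly out of reach. Their fifth problem asks for one task that is hard across autoregressive, diffusion and hybrid models. Parts (a)--(c) provide one for the models listed.

\subsection{Relational separation}

\subsubsection{Cached models (a high level overview)}

The models in (a) and (b) have a common structure. When a turn ends, its hidden states are frozen into a cache whose size is roughly proportional to the length of the turn. Later turns read this cache through attention. A short turn can thus consult the whole past, but only in a few rounds and with little bandwidth per round. Our lower bound uses nothing else. In particular, the cache of a turn may be an arbitrary function of the entire history.

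\subsubsection{Prior works and context}

\begin{enumerate}[(i)]
\item Gao et al.~\cite{GAWCL}, Anschuetz et al.~\cite{AHHG,AG} and Zhao and Deng~\cite{ZD} obtain advantages in sequence modelling from contextuality or entanglement. Their lower bounds, including those applied to transformers, concern the total information carried across a cut in the sequence. Recent proposals for language models with quantum memory~\cite{Yang,QM} also bound memory, and Yang points out that access to the full context is a loophole. Our classical models may store the whole transcript many times over.

\item Chen, Peng and Wu~\cite{CPW} proved the first unconditional lower bound for multi-layer decoders, which~\cite{ADKS} uses as a black box. We borrow two of their ideas. The input is cut into segments of rapidly decreasing length, and at step $\ell$ one varies the input of segment $\ell$ without changing the round-$\ell$ messages of the longer segments. Their theorem does not apply here. It concerns a function and a single forward pass, whereas our opponent chooses among many valid answers and can use each one as scratch space. Treating caches as arbitrary advice handles this, and makes our communication model a relative of P\u{a}tra\c{s}cu's multiphase game~\cite{Pat}.

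\item Our task extends hidden matching~\cite{BJK} in its nonlocal form~\cite{BRSW}. State preparation up to known Pauli errors, and phases modulo $3$ on cat states, appear in~\cite{WKST}. The last measurement is a standard example of state exclusion; see~\cite{CFS}.
\end{enumerate}

\subsubsection{Proof sketch of the relational separation}

The obstacle identified in~\cite{ADKS} is that a segment of the input gets bandwidth proportional to its length. We therefore make the decisive segment two tokens long, and use entanglement to make its correct answers depend on a very long history.

\begin{enumerate}
\item \textbf{Hidden matching.} The earlier turns steer $q=O(\log n)$ qubits into a state $\sum_u\pm\,\omega^{F(u)}\ket u$, where $\omega=e^{2\pi i/3}$ and $F:\F_2^q\to\F_3$. Given a random direction $s$, the quantum player finds a point $u$ and rules out one value of $F(u+s)-F(u)$. A classical player can precompute $F$ at some points, but these are unlikely to contain a pair with difference $s$.

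\item \textbf{Defeating attention.} If $F$ were a table in the prompt, one head could look it up. We take instead
\[
F(u)=\sum_i f_i(u,\;M_{1,i}u+a_{1,i},\dots,M_{R,i}u+a_{R,i}).
\]
The tables $f_i$ arrive first, and the matrices arrive in $R$ turns of decreasing length. The shifts $a_{\ell,i}$ come from measurement outcomes, so a classical player chooses them adversarially.

\item \textbf{One turn per round.} For $\ell=1,\dots,R$ we resample the matrices $M_{\ell,\cdot}$ $g$ times, conditioned on a short record of what the model has done so far. With $N$ directions this produces $Ng^R$ correctly distributed executions. All their final answers are determined by far fewer than $Ng^R$ bits.

\item \textbf{Rank.} Whatever the shifts, these executions concern $\Omega(Ng^R)$ independent linear forms in the tables. So short a record cannot rule out a value for almost all of them. Hence the model errs with constant probability, and sequential repetition amplifies this.
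\end{enumerate}

\subsection{Outlook and further directions}

\begin{enumerate}
\item \textbf{More chain of thought.} We allow a linear amount of CoT when it is spread in proportion to the turn lengths. Can one allow a linear budget that the model places freely?
\item \textbf{Re-encoding.} Parts (a) and (b) need finished turns to stay frozen. We prove nothing about a bidirectional softmax transformer that re-encodes the whole dialogue. Lower bounds for encoders face circuit complexity barriers~\cite{CPW}.
\item \textbf{Noise and gates.} Our circuit is noiseless and uses the gate $\mathrm{diag}(1,\omega)$. Is there a version that tolerates constant noise?
\end{enumerate}

\textbf{Final remarks.} This is a separation between resource-bounded models. A polynomial-time player who rereads the dialogue always wins. As in~\cite{ADKS,CPW}, the vocabulary has polynomial size. We use this to fit each decisive answer into one token.

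\section{Preliminaries and Background}

\paragraph{Notation.} Logarithms are binary, $[m]=\{1,\dots,m\}$ and $\omega=e^{2\pi i/3}$. We write $\one_u$ for the indicator vector of a point $u$.

\paragraph{Information theory.} We use Pinsker's inequality in the form $\mathsf{TV}(\mu,\nu)\le\sqrt{\mathrm{KL}(\mu\|\nu)}$, and the inequality $\sum_iI(X_i;Y)\le I(X_1,\dots,X_m;Y)$ for independent $X_i$. Say that $y\in\F_3^\rho$ \emph{avoids} $c\in\F_3^\rho$ if they agree in at most $\rho/20$ coordinates. The binary entropy of $1/20$ is below $0.29$, so
\begin{equation}\label{eq:count}
\#\{y:\ y\text{ avoids }c\}\le2^{1.29\rho}.
\end{equation}

\subsection{Circuits}

A $\QNC$ circuit has constant depth and one- and two-qubit gates, and ends with measurements in the computational basis. A $\GC[k]$ circuit may use any unbounded fan-in gate that is constant on inputs with at least $k$ ones, or on inputs with at least $k$ zeros. This includes AND, OR and NOT. We write $\GC[\log n]$ when $k=O(\log n)$. The following result is needed only for part (c).

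\begin{theorem}[{Kumar~\cite[Theorem 1.8]{Kumar}}]\label{thm:kumar}
If $C$ is a $\GC[k]$ circuit of size $m$ and constant depth $D$, then for every $r$,
\[
\sum_{|A|\ge r}\widehat C(A)^2\le2^{-\Omega(r/(k+\log m)^{D-1})+k}.
\]
\end{theorem}

\subsection{Transformer and diffusion models}

A \emph{cached model} with $L$ layers and width $w\ge\log n$ works on a context of at most $n^2$ positions, divided into turns. A position holds a question, an answer, a mask or a workspace symbol. A \emph{pass} computes a $w$-bit state for each position of the current turn and each layer $0,\dots,L$. The state in layer $0$ is an arbitrary function of the content and index of the position. Each later layer is of one of two kinds.

\begin{itemize}
\item An \emph{attention layer} has $H$ heads of dimension $d$, with $Hd\le w$. A position sees all earlier turns, and sees the current turn through a causal or bidirectional mask. In each head it assigns every visible position a score and a value vector. These are arbitrary functions of the two indices and the two states in the previous layer, and their entries are $w$-bit fixed-point numbers. The weights are $\exp(\text{score}-\text{maximum score})$, rounded to $w$ binary places. The new state is an arbitrary function of the old state and of each head's total weight and weighted sum of values.
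\item A \emph{recurrent layer} scans the previous layer from left to right, with an arbitrary update rule and a memory of $w^2$ bits that is carried from turn to turn.
\end{itemize}

After a pass the model does one of two things, as an arbitrary function of the states of the current turn. It may rewrite that turn by appending, overwriting or remasking positions, and run another pass. Or it may submit the answers, which freezes the states of the turn. Every turn ends after finitely many passes. All the functions may depend on one shared random seed of unlimited length.

Here $w$ plays the role of the width $Hdp$ of~\cite{ADKS,CPW}, where $p$ is the precision. The rounding rule is used only to let a set of positions summarize its contribution to a head in few bits, as is also required in~\cite{CPW}. Autoregressive decoding takes one pass per generated token and one more to freeze the turn. Block diffusion~\cite{BD}, with the turns as blocks, takes one pass per denoising round and one more to freeze the turn.

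The $\DLM$s of part (c) are those of~\cite{ADKS}, with questions inserted turn by turn. They keep a sequence of polynomial length and may rewrite all of it, although submitted answers are final. We use only that, once the random coins are fixed, each round is computed by a polynomial-size constant-depth $\GC[\log n]$ circuit.

\section{Relational separation: quantum circuits versus cached models}

\subsection{Candidate problem}

The dialogue will be a sequence of independent \emph{sessions} of a game $\G(R,\lambda)$. We describe the game together with its quantum strategy.

\paragraph{Parameter choices.} Let $R\ge1$ be an integer and $\lambda\ge2$ a power of two. Put
\[
g=\lambda^R,\qquad N=g^3,\qquad q=6\log N,\qquad m_\ell=g^2(\lambda g)^{\ell-1}\quad(\ell\in[R]).
\]
Let $I=\mathbb Z_{m_R}$. Each $m_\ell$ divides $m_R$, and in a subscript $(\ell,i)$ we always read $i$ modulo $m_\ell$.

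\paragraph{Variables and terminals.} Let $\xi$ be the list of the following variables: $v\in\F_2$, $u\in\F_2^q$, and $h_{\ell,i}\in\F_2^{q\times q}$ for $\ell\in[R]$ and $i\in\mathbb Z_{m_\ell}$. Let $r_{\ell,i}\in\F_2^q$ be the vector of row sums of $h_{\ell,i}$. A \emph{terminal} is a qubit labelled by a linear form in $\xi$. We use the following distinct terminals.
\begin{itemize}
\item A \emph{root}, labelled $v$.
\item For each $i\in I$ and $t\in\F_2^{q(R+1)}$, a \emph{phase terminal} labelled $\langle t,(u,r_{1,i},\dots,r_{R,i})\rangle$.
\item For each entry $h_{\ell,i}[j,k]$, a \emph{matrix switch}. It consists of a control terminal labelled $u_k$ and a target terminal labelled $h_{\ell,i}[j,k]$.
\item For each $k\in[q]$, a \emph{direction switch}, with a control labelled $v$ and a target labelled $u_k$.
\end{itemize}

\begin{lemma}\label{lem:prep}
Let $\Lambda_1,\dots,\Lambda_{n_2}$ be linear forms on $\F_2^{n_1}$. There is a local circuit of absolute constant depth on an $n_1\times n_2$ grid, with four qubits per site, that measures all but $n_2$ qubits of the last row and leaves them in a state proportional to
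\begin{equation}\label{eq:state}
\sum_{\xi\in\F_2^{n_1}}(-1)^{\varphi(\xi)}\bigotimes_{j}\ket{\Lambda_j(\xi)+e_j}.
\end{equation}
The bits $e_j$ and the linear form $\varphi$ are explicit functions of the outcomes.
\end{lemma}

\begin{proof}
Site $(i,j)$ has two data qubits $X_{ij},Y_{ij}$, prepared in $\ket+$, and two ancillas. Let $\Lambda_j[i]$ be the coefficient of $\xi_i$ in $\Lambda_j$. Using CNOTs, compute the parities
\[
X_{ij}+X_{i,j-1}\quad(j\ge2),\qquad Y_{ij}+Y_{i-1,j}+\Lambda_j[i]\,X_{ij}\quad(\text{with }Y_{0j}=0)
\]
into the ancillas, and measure them. Each qubit takes part in $O(1)$ local gates. For any outcomes, the solutions of these equations are freely parameterized by $\xi_i=X_{i1}$. Every data bit is an affine function of $\xi$, and summing down column $j$ gives $Y_{n_1j}=\Lambda_j(\xi)+e_j$. Keep the qubits $Y_{n_1j}$ and measure the other data qubits in the Hadamard basis. Up to a common scalar, this multiplies the term $\xi$ by $(-1)^{\varphi(\xi)}$ for a linear form $\varphi$.
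\end{proof}

Apply the lemma to our terminals, placing the two terminals of each switch in adjacent columns. After shifting the variable $v$ if necessary, the root has offset $e_j=0$. Call $\pi_j(\xi)=\Lambda_j(\xi)+e_j\in\{0,1\}$ the \emph{value} of terminal $j$.

\paragraph{The turns.} To \emph{operate} a switch on a question bit $\mu$, apply a CNOT from its control to its target if $\mu=1$. Then measure the target in the computational basis and the control in the Hadamard basis. The answer is the pair of outcomes $(\alpha,y)$. A session has the following turns, in order. All question bits are uniform and independent.
\begin{enumerate}
\item \emph{Setup.} The questions are dummies. The answers are the outcomes in Lemma~\ref{lem:prep}.
\item \emph{Phase turn.} Phase terminal $(i,t)$ gets two question bits, with sum $x_{i,t}\in\{0,1,2\}$. Apply $\mathrm{diag}(1,\omega)^{x_{i,t}}$, measure in the Hadamard basis, and answer with the outcome $y$.
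\item \emph{Matrix turns $\ell=R,R-1,\dots,1$.} The question is a list $z_\ell=(M_{\ell,i})_{i\in\mathbb Z_{m_\ell}}$ of matrices in $\F_2^{q\times q}$. Operate the switch of $h_{\ell,i}[j,k]$ on the bit $M_{\ell,i}[j,k]$.
\item \emph{Direction turn.} The question is $s\in\F_2^q$. Operate the $k$th direction switch on the $k$th bit of $s$.
\item \emph{Test turn.} The question is a bit $\beta$. Apply $Z^\beta$ to the root and measure it with the POVM $\{\frac23|\phi_c\rangle\langle\phi_c|\}_{c\in\F_3}$, where $\ket{\phi_c}=(\ket0-\omega^c\ket1)/\sqrt2$. Answer with the outcome $c$.
\end{enumerate}

\paragraph{The winning condition.} Consider any transcript, produced by any player. The setup answer defines $\varphi$ and the values $\pi_j$. Each switch imposes the equation
\begin{equation}\label{eq:switch}
\pi_{\rm target}(\xi)+\mu\,\pi_{\rm control}(\xi)=\alpha\pmod 2 .
\end{equation}
The matrix switches express $h$ in terms of $u$, and the direction switches express $u$ in terms of $v$. So there are exactly two solutions $\xi^0,\xi^1$, with $v=0$ and $v=1$. Define
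\[
\sigma(\xi)=\varphi(\xi)+\sum_jy_j\pi_j(\xi)\in\F_2,\qquad
\Phi(\xi)=\sum_{i,t}x_{i,t}\,\pi_{i,t}(\xi)\in\F_3,
\]
where the first sum is over phase terminals and controls. Put
\[
b=\sigma(\xi^0)+\sigma(\xi^1),\qquad \Delta=\Phi(\xi^1)-\Phi(\xi^0).
\]
The player \emph{loses} the session if $\beta=b$ and $c=\Delta$, and wins otherwise.

\paragraph{Token counts.} Within each turn, group the switches, phase terminals or setup outcomes $q$ at a time. Each group gives one question token and one answer token, of at most $2q$ bits. Matrix turn $\ell$ has $qm_\ell$ question tokens. The direction and test turns have one each. The numbers of variables and of terminals are $\lambda^{O(R^2)}$. Fix an absolute constant $C\ge36$ such that a session has at most $\lambda^{CR^2}$ question tokens. Note that $2^{2q}=\lambda^{36R}\le\lambda^{CR^2}$.

\paragraph{The relation $\mathcal R_n$.} Put $\delta=10^{-4}$ and $J=\lceil8n^{1-\varepsilon}/\delta\rceil$. Let $\lambda_R$ be the largest power of two with $\lambda_R^{CR^2}\le n^{\varepsilon/2}$. For each $R$ with $\lambda_R\ge2$, play $J$ sessions of $\G(R,\lambda_R)$, one after another. Every such $R$ is at most $\sqrt{\log n}$, so there are $o(n)$ question tokens, and we pad with dummies to reach $n$. A transcript is accepted if every session is won.

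\subsection{Quantum upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Fix the outcomes up to the direction turn, and consider the term $\xi$ of~\eqref{eq:state}. Up to normalization, a phase terminal multiplies it by $(-1)^{y\pi(\xi)}\omega^{x\pi(\xi)}$. A switch multiplies it by $(-1)^{y\pi_{\rm control}(\xi)}$ if~\eqref{eq:switch} holds, and by $0$ otherwise. The root is therefore left in a state proportional to
\[
\sum_{v\in\{0,1\}}(-1)^{\sigma(\xi^v)}\omega^{\Phi(\xi^v)}\ket v\ \propto\ \ket0+(-1)^b\omega^\Delta\ket1 .
\]
If $\beta=b$, then $Z^\beta$ turns this into $\ket0+\omega^\Delta\ket1$, which is orthogonal to $\ket{\phi_\Delta}$. So $c\ne\Delta$.

The three POVM elements have rank one and sum to the identity, so one ancilla and one fixed two-qubit gate implement the measurement. After the preparation, each terminal takes part in a single gadget with $O(1)$ qubits and at most two input bits, which we place beside it. No gate depends on a measurement outcome. Hence all gadgets of all sessions can run in parallel, in constant depth. Since they act on disjoint qubits, they can equally be run one token at a time as the questions arrive.
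\end{proof}

\subsection{Lower bound: important lemmas}

We first put the winning condition in a more convenient form. We regard $x=(x_{i,t})$ as a vector over $\F_3$. When a strategy or a cache is said to depend on $x$, it may depend on the underlying question bits.

\begin{lemma}\label{lem:form}
Fix the setup answer. Then
\begin{equation}\label{eq:delta}
\Delta=\sum_{i\in I}\Big(f_i\big(P_i(u^\circ+s)\big)-f_i\big(P_i(u^\circ)\big)\Big),\qquad
P_i(u)=(u,\,M_{1,i}u+a_{1,i},\dots,M_{R,i}u+a_{R,i}),
\end{equation}
where:
\begin{enumerate}[(i)]
\item $f_i(P)=\sum_tx_{i,t}(-1)^{e_{i,t}+\langle t,P\rangle}\in\F_3$, and the linear map $x\mapsto(f_i)_{i\in I}$ is invertible;
\item $a_{\ell,i}\in\F_2^q$ is determined by the questions and answers of matrix turn $\ell$, and $u^\circ\in\F_2^q$ by those of the direction turn.
\end{enumerate}
Moreover, $b$ is determined by the direction turn together with a string $\gamma\in\F_2^{q+1}$ that is fixed by the end of matrix turn $1$.
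\end{lemma}

\begin{proof}
For a matrix switch, \eqref{eq:switch} says that $h_{\ell,i}[j,k]$ equals $M_{\ell,i}[j,k]\,u_k$ plus a bit determined by the setup and turn $\ell$. Summing over $k$ gives $r_{\ell,i}=M_{\ell,i}u+a_{\ell,i}$. In the same way the direction switches give $u=u^\circ+vs$. For $\pi\in\{0,1\}$ we have $\pi\equiv(-1)^\pi-1\pmod3$. Hence $\Phi(\xi)=\sum_if_i(u,r_{1,i},\dots,r_{R,i})-\sum_{i,t}x_{i,t}$, which gives~\eqref{eq:delta}. The square of the matrix $((-1)^{\langle t,P\rangle})$ is a power of two times the identity, so this matrix is invertible over $\F_3$.

Once $h$ is expressed in terms of $u$, the part of $\sigma$ that precedes the direction turn is an affine function of $(v,u)$. Let $\gamma$ be its linear part. Then $b=\langle\gamma,(1,s)\rangle+\sum_ky_k$, where the sum is over the direction switches.
\end{proof}

The player chooses the base point $u^\circ$. The next lemma shows that this creates few linear dependencies. Call a list $S=(s^1,\dots,s^N)$ of vectors in $\F_2^q$ \emph{spread} if, for all $u^1,\dots,u^N\in\F_2^q$, the vectors $\one_{u^k+s^k}-\one_{u^k}$ have rank at least $N/2$ over $\F_3$.

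\begin{lemma}\label{lem:spread}
A uniformly random $S$ is spread with probability at least $0.9$.
\end{lemma}

\begin{proof}
The rank equals the size of a spanning forest of the multigraph with edges $\{u^k,u^k+s^k\}$. Up to renaming vertices, there are at most $(2N)^{2N}$ multigraphs with $N$ numbered edges. Fix one whose spanning forest has fewer than $N/2$ edges. If $S$ realizes it, then for each edge $k$ outside the forest, $s^k$ is the sum of the directions along the forest path joining its endpoints. This has probability at most $2^{-qN/2}=N^{-3N}$. The union bound gives $(4/N)^N<0.1$, since $N\ge8$.
\end{proof}

\begin{lemma}\label{lem:avoid}
Fix $\rho$ linearly independent linear forms in $x$ and a vector $c\in\F_3^\rho$. The values of the forms avoid $c$ with probability at most $2^{-\rho/16}$.
\end{lemma}

\begin{proof}
Choose $\rho$ coordinates of $x$ on which the forms give an invertible matrix, and condition on the other coordinates. By~\eqref{eq:count}, the event consists of at most $2^{1.29\rho}$ assignments to the chosen coordinates. These coordinates are independent with law $(\frac14,\frac12,\frac14)$, which has collision probability $3/8$. By Cauchy--Schwarz the event has probability at most $(2^{1.29}\cdot\frac38)^{\rho/2}\le2^{-\rho/16}$.
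\end{proof}

\subsection{Proof of the classical lower bound}

\begin{definition}
A deterministic strategy for $\G(R,\lambda)$ is a \emph{cache protocol of bandwidth $B$} if its last two answers can be computed as follows. There are holders $1,\dots,R+1$. Holder $R+1$ has a cache $K_{R+1}(x)$ of any length. Holder $\ell\le R$ has a cache $K_\ell(x,z_R,\dots,z_\ell)$ of $Bm_\ell$ bits. In each of $R$ rounds, all holders simultaneously broadcast $B$ bits each. A broadcast is a function of the holder's cache, the pair $(s,\beta)$, and the broadcasts of earlier rounds. The direction and test answers are functions of $(s,\beta)$ and the broadcasts.
\end{definition}

All these functions are arbitrary, as are the answers in the earlier turns. As in every strategy, an answer cannot depend on later questions. In particular, the direction answer does not depend on $\beta$.

\begin{theorem}\label{thm:cache}
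If $5q^2\le B\le\lambda/(2^{14}R^3)$, then every cache protocol of bandwidth $B$ loses $\G(R,\lambda)$ with probability at least $\delta$.
\end{theorem}

We prove this in Steps 1--3. The setup answer is fixed, because the strategy is deterministic. Append to $K_\ell$ the $3q^2m_\ell$ question and answer bits of turn $\ell$, and also append $\gamma$ to $K_1$. Each $K_\ell$ with $\ell\le R$ now has at most $2Bm_\ell$ bits. Put
\[
\theta=8RB/\lambda\le2^{-11}R^{-2},\qquad Q=Ng^R .
\]

\subsubsection{Step 1: Many executions with a short record}

Draw $x,z_R,\dots,z_1$ as in the game, and an independent uniform list $S=(s^1,\dots,s^N)$. We construct records $W_0,\dots,W_R$, with $W_0$ empty, and copies $z_\ell^1,\dots,z_\ell^g$ of each $z_\ell$. At stage $\ell$ put
\[
Y_\ell=(S,\;W_{\ell-1},\;x,\;z_R,\dots,z_{\ell+1}),
\]
and draw $z_\ell^1,\dots,z_\ell^g$ independently from the conditional law of $z_\ell$ given $Y_\ell$. For $\tau\in[g]^\ell$ define the input
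\[
Z^\tau=(x,\;z_R,\dots,z_{\ell+1},\;z_\ell^{\tau_\ell},\dots,z_1^{\tau_1}).
\]

\begin{lemma}\label{lem:record}
The records can be defined so that the following hold for $0\le\ell\le R$ and all $\tau\in[g]^\ell$.
\begin{enumerate}[(a)]
\item $Z^\tau$ has the same law as $(x,z_R,\dots,z_1)$ and is independent of $S$.
\item With probability one, a fixed function of $(S,W_\ell,\tau)$ gives the caches $K_1,\dots,K_\ell$ on input $Z^\tau$. It also gives the first $\ell$ rounds of broadcasts on $Z^\tau$, for all $2N$ pairs $(s^k,\beta)$.
\end{enumerate}
The records have fixed lengths, with $|W_{\ell-1}|\le\theta m_\ell$ for $\ell\in[R]$ and $|W_R|\le\theta Q$.
\end{lemma}

\begin{proof}
The case $\ell=0$ is trivial. Assume (a) and (b) for $\ell-1$, and let $\tau\in[g]^{\ell-1}$ and $j\in[g]$. Each cache contains its own questions, so by (b) the earlier copies are functions of $(S,W_{\ell-1})$. Thus $Z^\tau$ is a function of $(Y_\ell,z_\ell)$, and $Z^{(\tau,j)}$ is the same function of $(Y_\ell,z_\ell^j)$. These two pairs have the same law, which proves (a).

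Statement (b) for $\ell-1$ is an event of probability one concerning $(Y_\ell,z_\ell)$. It therefore holds for $(Y_\ell,z_\ell^j)$ as well. So on input $Z^{(\tau,j)}$, the caches $K_1,\dots,K_{\ell-1}$ and the first $\ell-1$ rounds are given by $(S,W_{\ell-1},\tau)$, and do not depend on $j$. The caches of the holders above $\ell$ do not depend on $j$ either. It follows that \emph{the round-$\ell$ broadcasts of the holders above $\ell$ do not depend on $j$}.

Form $W_\ell$ by appending two lists to $W_{\ell-1}$:
\begin{itemize}
\item the caches $K_\ell(x,z_R,\dots,z_{\ell+1},z_\ell^j)$, for $j\in[g]$;
\item the round-$\ell$ broadcasts of the holders above $\ell$, for all $\tau\in[g]^{\ell-1}$ and all $(s^k,\beta)$.
\end{itemize}
The round-$\ell$ broadcasts of holders $1,\dots,\ell$ can be computed from their recorded caches and the earlier rounds. This proves (b).

Stage $\ell$ adds at most $2Bgm_\ell+2RBNg^{\ell-1}\le4RBN(\lambda g)^{\ell-1}$ bits. Summing gives $|W_\ell|\le8RBN(\lambda g)^{\ell-1}=\theta g^2(\lambda g)^\ell$. This equals $\theta m_{\ell+1}$ for $\ell<R$. It equals $\theta Q$ for $\ell=R$, because $\lambda^R=g$.
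\end{proof}

For $k\in[N]$ and $\tau\in[g]^R$, consider the execution on input $Z^\tau$ with direction $s^k$. We call it \emph{row} $(k,\tau)$. There are $Q$ rows, and they share the same $x$. By Lemmas~\ref{lem:form} and~\ref{lem:record}, the pair $(S,W_R)$ determines the following for every row:
\begin{itemize}
\item the maps $P_i^\tau$ and the point $u^\circ$, and hence the coefficients of $\Delta_{k,\tau}$ as a linear form in $x$;
\item the bit $b$, and the answer $c_{k,\tau}$ that the protocol gives when $\beta=b$.
\end{itemize}
The maps $P_i^\tau$ do not depend on $k$. Their $\ell$th affine component depends only on $\tau_\ell$, and we write it as $u\mapsto M_{\ell,i}^{\tau_\ell}u+a_{\ell,i}^{\tau_\ell}$.

\subsubsection{Step 2: The executions have high rank}

\begin{lemma}\label{lem:rank}
With probability at least $0.7$, the linear forms $\Delta_{k,\tau}$ have rank at least $Q/8$.
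\end{lemma}

\begin{proof}
Pick $i\in I$ uniformly and independently of everything else. Let $\nu_\ell$ be the conditional law of $M_{\ell,i}$ given $Y_\ell$, and let $U$ be the uniform law on $\F_2^{q\times q}$. The matrices in $z_\ell$ are uniform, and are independent of each other and of $(S,x,z_R,\dots,z_{\ell+1})$. Since $i\bmod m_\ell$ is uniform,
\[
\E\,\mathrm{KL}(\nu_\ell\|U)\le\frac{I(z_\ell;Y_\ell)}{m_\ell}\le\frac{|W_{\ell-1}|}{m_\ell}\le\theta .
\]

\emph{Light copies.} Call copy $j$ at level $\ell$ \emph{light} if $\nu_\ell(M^j_{\ell,i})\le2U(M^j_{\ell,i})$. The set of matrices with $\nu_\ell>2U$ has $\nu_\ell$-mass at most $2\,\mathsf{TV}(\nu_\ell,U)$. By the inequalities of Pinsker and Jensen, a given copy fails to be light with probability at most $2\sqrt\theta$. Call $\tau\in[g]^R$ light if all its $R$ copies are light. This fails with probability at most $2R\sqrt\theta<1/20$. By Markov's inequality, with probability at least $0.9$ at least half of all $\tau$ are light.

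\emph{Collisions.} Let $\mathcal C$ be the set of $u\in\F_2^q$ such that
\[
M^j_{\ell,i}u+a^j_{\ell,i}=M^{j'}_{\ell,i}u+a^{j'}_{\ell,i}
\]
for some level $\ell$ and some light copies $j\neq j'$. Whatever the shifts are, this equation has at most $|\ker(M^j_{\ell,i}+M^{j'}_{\ell,i})|$ solutions. For two independent uniform matrices, the kernel of the sum has expected size $1+(2^q-1)2^{-q}\le2$. Given $Y_\ell$ and $i$, the two copies are independent, and on light matrices each has density at most $2$ with respect to $U$. Each pair therefore contributes at most $8$ to $\E|\mathcal C|$, so $\E|\mathcal C|\le4Rg^2$. Hence $|\mathcal C|\le N/4$, except with probability at most $16R/g<0.1$.

\emph{Rank.} With probability at least $0.7$, both events above hold and $S$ is spread. Assume this. By Lemma~\ref{lem:form}(i), we may compute the rank in the coordinates given by the tables $f$. Keep only the rows with light $\tau$, and only the coordinates $f_i(P_i^\tau(u))$ with $\tau$ light and $u\notin\mathcal C$.

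Suppose that $P_i^\tau(u)=P_i^{\tau'}(u')$, with $\tau,\tau'$ light and $u\notin\mathcal C$. The first component gives $u'=u$, and the definition of $\mathcal C$ then gives $\tau'=\tau$. The retained matrix is thus block diagonal, with one block for each light $\tau$. By~\eqref{eq:delta}, a block has rows of the form $\one_{u^k+s^k}-\one_{u^k}$ for $k\in[N]$, with the columns in $\mathcal C$ deleted. Its rank is at least $N/2-|\mathcal C|\ge N/4$. There are at least $g^R/2$ blocks.
\end{proof}

\subsubsection{Step 3: A short record cannot avoid so many values}

\begin{proof}[Proof of Theorem~\ref{thm:cache}]
Suppose that the protocol loses with probability less than $\delta$. Call a row an \emph{error} if $c_{k,\tau}=\Delta_{k,\tau}(x)$. By Lemma~\ref{lem:record}(a), the pair $(Z^\tau,s^k)$ is distributed as in the game. In the game, $\beta=b$ holds with probability $1/2$ given the earlier questions. So each row is an error with probability less than $2\delta$, and with probability at least $0.9$ there are at most $20\delta Q$ errors.

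Put $\rho=Q/8$, so that $20\delta Q\le\rho/20$. By Lemma~\ref{lem:rank}, the following event $\mathcal E$ has probability at least $0.6$: the rank is at least $\rho$, and there are at most $\rho/20$ errors.

Now fix $S$, which is independent of $x$. Each possible value $W$ of the record specifies $Q$ linear forms and $Q$ answers. If the forms have rank at least $\rho$, select $\rho$ independent ones by a fixed rule. Let $\mathcal X_W$ be the set of $x$ for which their values avoid the corresponding answers. If the rank is smaller, let $\mathcal X_W$ be empty. Each $\mathcal X_W$ is a fixed set, so Lemma~\ref{lem:avoid} gives $\Pr[x\in\mathcal X_W]\le2^{-\rho/16}$. The event $\mathcal E$ implies that $x\in\mathcal X_W$ for some $W$. Therefore
\[
\Pr[\mathcal E]\le2^{\theta Q-Q/128}\le2^{-Q/256}<0.6,
\]
which is a contradiction.
\end{proof}

\subsubsection{Step 4: From protocols to language models}

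Say that a cached model plays a session \emph{within budget $T$} if no turn ever occupies more than $w$ positions per question token, and the direction and test turns together take at most $T$ passes. The other turns may take any number of passes.

\begin{theorem}\label{thm:llm}
Let $c_1=1/(180C)$ and let $n$ be large. Consider a cached model with $L$ layers and width $w$, where $\log n\le w\le n^{c_1\varepsilon/(LT)^2}$. With probability at least $1-\exp(-n^{1-\varepsilon})$, at least $4n^{1-\varepsilon}$ sessions of $\mathcal R_n$ are lost or are not played within budget $T$.
\end{theorem}

\begin{proof}
Put $R=3LT$ and $B=w^5$. Then
\[
\lambda_R\ge\tfrac12\,n^{\varepsilon/(2CR^2)}\ge\tfrac12w^{10}.
\]
So $\mathcal R_n$ contains $J$ sessions of $\G(R,\lambda_R)$. Also $R,q\le\log n\le w$, so the hypothesis of Theorem~\ref{thm:cache} holds for large $n$.

Take one of these sessions, and condition on the seed and on all questions of earlier sessions. The model is now deterministic. Modify it so that, as soon as it would exceed the budget, it gives all-zero answers for the rest of the session. We claim that the result is a cache protocol of bandwidth $B$.

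Holder $R+1$ keeps all frozen states up to the end of the phase turn, including those of earlier sessions. Holder $\ell\le R$ keeps the frozen states of matrix turn $\ell$ and its first and last index. It also keeps the recurrent memories at the end of that turn, and a flag saying whether the budget has been exceeded. If it has, the flag alone is kept. Otherwise the turn has at most $wqm_\ell$ positions, each with $(L+1)w$ bits of state. So the cache has $O(w^4m_\ell)$ bits.

In the first round, holder $1$ broadcasts its last index, the recurrent memories and the flag. From then on, we maintain that the states computed so far in the direction and test turns are known to everyone. Layer $0$, recurrent layers and rewriting need no communication. An attention layer takes two rounds. For each querying position and head, every holder first broadcasts the largest score among its positions, which makes the overall maximum known. It then broadcasts its contribution to the total weight and to the weighted sum. There are at most $w$ querying positions, and each needs $O(w)$ numbers of $O(w)$ bits. So every broadcast has $O(w^3)\le B$ bits. The simulation takes at most $1+2LT\le R$ rounds, which proves the claim.

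By Theorem~\ref{thm:cache}, the original model loses the session or exceeds the budget with conditional probability at least $\delta$. The number of such sessions thus stochastically dominates a binomial variable with parameters $J$ and $\delta$. By the Chernoff bound it is at least $\delta J/2\ge4n^{1-\varepsilon}$, except with probability at most $e^{-\delta J/8}\le\exp(-n^{1-\varepsilon})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2(a), 2(b) and 2(d)]
Take $c_0=c_1/16$ and $T=4(\kappa+1)$. The hypothesis on $w$ forces $\kappa+2\le\log n\le w$ for large $n$.

In (a), consider a session that does not draw on the reserve. It uses at most $\kappa+2$ positions per question token, and at most $\kappa+2$ passes in each of its last two turns. It is therefore within budget. At most $n^{1-\varepsilon}$ sessions draw on the reserve. In (b), every session is within budget. In both cases Theorem~\ref{thm:llm} shows that some session is lost, except with probability at most $\exp(-n^{1-\varepsilon})$.

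In (d), each answer bit depends on at most $D=n^{c_0\varepsilon}$ question bits. Take a session with $R=1$, and fix the seed and the earlier sessions. Let the two holders keep their own questions, and let them broadcast the at most $(2q+2)D$ bits on which the last two answers depend. This is a cache protocol of bandwidth $5q^2D$, which is at most $\lambda_1/2^{14}$ for large $n$. Each such session is lost with conditional probability at least $\delta$, and $(1-\delta)^J\le\exp(-n^{1-\varepsilon})$.
\end{proof}

\section{Relational separation: quantum circuits versus shallow DLMs}

A $\DLM$ may rewrite its whole workspace, so it need not give a cache protocol. Here we use instead that $\Delta$ is a long sum modulo $3$. We need the standard uncertainty principle, in a version over $\F_3$.

\begin{lemma}\label{lem:unc}
Let $\eta:\F_2^m\to\F_3$ be nonzero, and let $\tilde\eta(t)=\sum_P\eta(P)(-1)^{\langle t,P\rangle}\in\F_3$. Then $|\supp\eta|\cdot|\supp\tilde\eta|\ge2^m$.
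\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Split $\eta=(\eta_0,\eta_1)$ along one coordinate, so that $\tilde\eta=(\tilde\eta_0+\tilde\eta_1,\ \tilde\eta_0-\tilde\eta_1)$. If only one half $\eta_a$ is nonzero, then $|\supp\tilde\eta|=2|\supp\tilde\eta_a|$. Otherwise let $\eta_a$ be the half with the smaller support. Then $|\supp\eta|\ge2|\supp\eta_a|$ and $|\supp\tilde\eta|\ge|\supp\tilde\eta_a|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2(c)]
Take a session with $R=1$ and $\lambda=\lambda_1=n^{\Theta(\varepsilon)}$. Here $N=\lambda^3$, $m_1=\lambda^2$ and $2^{2q}=\lambda^{36}$. Fix the coins and the earlier sessions. The session has five turns, so each answer bit is computed from the questions by a polynomial-size constant-depth $\GC[\log n]$ circuit. As in part (d), it suffices to show that the session is lost with probability at least $\delta$.

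Fix $z_1$ and a spread list $S$. Let $V(x)$ list the answers of the matrix turn, and the direction and test answers for all pairs $(s^k,\beta)$. For large $n$ it has at most $\lambda^4$ bits. For each value $V$, the indicator $C_V$ of the event $V(x)=V$ is again a polynomial-size constant-depth $\GC[\log n]$ circuit in the question bits of the phase turn.

The value $V$ determines the linear forms $\Delta_1,\dots,\Delta_N$ of the $N$ directions. Since $S$ is spread and $P_0$ is injective, we can select $\rho=N/2$ of them whose restrictions to the table $f_0$ are independent. A nontrivial combination of the selected forms involves between $1$ and $N$ entries of $f_0$. By Lemmas~\ref{lem:form}(i) and~\ref{lem:unc}, it involves at least $2^{2q}/N=\lambda^{33}$ coordinates of $x$.

Let $\chi$ be $\omega$ raised to such a combination. It is a product of at least $\lambda^{33}$ factors $\omega^{\pm\mu}$, over distinct question bits $\mu$. Each factor has Fourier weight $1/4$ at level $0$ and $3/4$ at level $1$. By the Chernoff bound, $\chi$ has weight $2^{-\Omega(\lambda^{33})}$ below level $\lambda^{33}/2$. By Theorem~\ref{thm:kumar}, $C_V$ has weight at most $2^{-\lambda^{33}/\mathrm{polylog}(n)}$ at or above that level. Plancherel's identity and Cauchy--Schwarz give $|\E[C_V\chi]|\le2^{-\lambda^{32}}$ for large $n$. Fourier inversion on $\F_3^\rho$ then shows that, for every $y\in\F_3^\rho$,
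\[
\Pr[V(x)=V\text{ and the selected forms equal }y]\le3^{-\rho}\Pr[V(x)=V]+2^{-\lambda^{32}}.
\]

The pair $(V,\gamma)$ determines, for each $k$, the answer $c_k$ given when $\beta=b$. Take a union bound over $V$, over $\gamma$, and over the vectors $y$ counted in~\eqref{eq:count}. The probability that at most $\rho/20$ indices $k$ satisfy $c_k=\Delta_k(x)$ is at most
\[
2^{q+1}\cdot2^{1.29\rho}\,\big(3^{-\rho}+2^{\lambda^4-\lambda^{32}}\big)=o(1).
\]
Now average over $z_1$ and a uniform $S$, using Lemma~\ref{lem:spread}. The expected number of such indices is at least $(0.9-o(1))N/40$. This expectation also equals $2N$ times the probability of losing. That probability is therefore at least $1/100\ge\delta$ for large $n$.
\end{proof}

\end{document}
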